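# A short proof of the complexity case against accuracy estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock stated that minimizing the error of a set of function-free Horn clauses is intractable under any of seven additional constraints. We give a short and complete proof. One reduction shows that it is hard to attain a prescribed confusion matrix. The five constraints on error rates then follow because three half-planes meet in a single point. The two constraints on size follow from Vertex Cover. The proof assumes only P ≠ NP, uses polynomially bounded weights, and allows any number of clauses. It also covers ROC analysis and the product of the two by-class accuracies. For two families of parameter values, the truth of the original statement depends on the clause language. We prove it there for constant-free clauses, and give a polynomial algorithm in the unary setting of the original reduction.

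## 1. Introduction

Accuracy is a poor guide when classes are unbalanced or mistakes have unequal costs [13]. Nock [10,11] asked what the alternatives cost computationally in Inductive Logic Programming (ILP). The main result of [11], its Theorem 5, says that error minimization becomes hard under each of seven side constraints, on samples where the unconstrained problem is trivial. Theorems 6 and 7 of that paper treat ROC analysis and a single replacement criterion.

We know of no proof other than Nock's. It reduces from Clique, with a clique size obtained from Håstad's inapproximability theorem. Each criterion receives its own weights and a monotonicity analysis of piecewise-defined functions. The first constraint is treated in detail, the last two are sketched, and the other four are omitted.

We reverse the order of the work. We first build a sample around an *arbitrary* target confusion matrix. Every nontrivial hypothesis lies on one side of a line through the target, the slope of that line is ours to choose, and the target is attained exactly when the graph has a clique of the required size. A constraint on error rates is then handled by placing the target on its boundary. No inapproximability result is needed, and no function has to be analysed.

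Several ingredients are borrowed. Coding vertices and edges by their complements comes from [11]. Forcing a clique through the weight of a precedence-closed set of vertices and edges is the classical argument for partially ordered knapsack [4,7]; see [5] for the subset-sum form used here. The treatment of the size constraints adapts Haussler's covering reduction for short conjunctions [6]. Our contribution is to pair each positive example with a negative twin, to fix the target with four extra examples, and to conclude by the half-plane argument.

One qualification is necessary. The reduction of [11] uses unary predicates, and in that setting two families of parameter values included in its Theorem 5 are solvable in polynomial time. We prove this. We also prove hardness for those values with constant-free clauses and one binary predicate. Thus we obtain the whole printed statement for constant-free clauses, and every case of it that can hold in the unary setting.

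Sections 2 and 3 give the definitions, and Section 4 states the results. Appendix A contains the reduction and Appendix B its applications. The core of the proof is A, B.1 and B.2.

## 2. Learnability and ILP

A *sample* is a finite set of ground clauses, called examples. Each is labelled positive or negative and has a positive rational weight, and the weights sum to 1. A *hypothesis* is a finite set of function-free definite clauses, of any size. It *covers* an example if one of its clauses θ-subsumes it, that is, becomes a subset of it after a substitution.

The definition of function-free clauses in [11] permits constants, while its reductions use constant-free hypotheses. Our results apply to both languages unless we say otherwise.

A sample is *unary* if each example has the form $q(c)\leftarrow\bigwedge_{p\in S}p(c)$. We identify this example with the set $S$ of predicates. Our reductions use the same constant $c$ in all examples; for constant-free hypotheses the choice is immaterial. A clause that covers any example then covers exactly those that contain all its body predicates. In particular:

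> A hypothesis that covers an example covers every example containing it.

The *clause with body $B$* is $q(X)\leftarrow\bigwedge_{p\in B}p(X)$. A hypothesis is *trivial* if it covers all examples or none.

## 3. Replacement criteria and the hardness technique

Write $TP$ and $FN$ for the weights of the covered and uncovered positive examples. Write $FP$ and $TN$ for those of the covered and uncovered negative examples. These four numbers form the *confusion matrix*. The error is $FN+FP$. The total positive weight $P=TP+FN$ does not depend on the hypothesis.

### 3.1. Extending the accuracy

Fix $\nu>0$ and $0<\zeta<1$. The constraints of [11] are:

1. $|FP-FN|\le\zeta(FP+FN+\nu)$;
2. $FN\le\zeta$;
3. $FN\le FP/\zeta$;
4. $FP/(TP+FP)\le\zeta$;
5. $FN/(TP+FN)\le\zeta$;
6. the number of distinct predicates in the hypothesis is at most $\zeta$ times the number of available predicates;
7. the same, with every occurrence of a predicate counted.

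A ratio must be defined for its constraint to hold.

**Approx-Constrained$(a,\zeta)$.** Given a sample and a rational $\gamma$, does some hypothesis satisfy constraint $a$ and have error at most $\gamma$?

Fixed parameters are rational, as the weights in [11] tacitly require. Appendix B.6 treats irrational $\zeta$.

### 3.2. Replacing the accuracy

Let $TPR=TP/P$, $FPR=FP/(1-P)$ and $TNR=1-FPR$. The *ROC problem* asks for a hypothesis with $TPR\ge\gamma_{TPR}$ and $FPR\le\gamma_{FPR}$. The *product problem* (Problem 3 of [11]) asks for one with $TPR\cdot TNR\ge\gamma$.

### 3.3. Basic tools

We use the NP-completeness of Clique, Vertex Cover and 3-Colourability [4]. For the polynomial cases we use Picard's theorem [12]: in a finite preorder with rational weights of either sign, an upward-closed set of maximum weight can be found in polynomial time.

## 4. Results

### 4.1. Extending the accuracy

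Call $(a,\zeta)$ *exceptional* if $a=1$ and $\nu\ge(1-\zeta)/(2\zeta)$, or if $a=4$ and $\zeta=1/2$.

**Theorem 1.** *Let $a\in\{1,\dots,7\}$ and $0<\zeta<1$. Assume $\nu<(1-\zeta)/\zeta$ if $a=1$, and $\zeta<1/2$ if $a=2$.*

*(i) If $(a,\zeta)$ is not exceptional, Approx-Constrained$(a,\zeta)$ is NP-hard. This holds on unary samples whose weights have a polynomially bounded common denominator.*

*(ii) If $(a,\zeta)$ is exceptional, the problem is coNP-hard for constant-free hypotheses.*

*(iii) If $(a,\zeta)$ is exceptional, the problem is polynomial on unary samples. It is polynomial on all samples if hypotheses may contain constants.*

Parts (i) and (ii) give Theorem 5 of [11] for constant-free clauses over its entire printed range, with P ≠ NP in place of NP ⊄ ZPP. Part (iii) shows that, unless P = NP, the exceptional values must be removed from that theorem in the other two settings.

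The further properties that [11] claims for its instances also hold for ours. Here $n$ is the number of vertices of the graph used in the reduction.

**Proposition 2.** *The instances in Theorem 1(i) have the following properties.*

*(a) If there is a solution, there is one consisting of a single clause.*

*(b) The unconstrained optimum is attained by one of at most four explicit hypotheses.*

*(c) The constrained and unconstrained optimal errors differ by $O(1/n)$.*

*(d) For $a\ge4$, the threshold $\gamma$ can be any fixed rational in $(0,1/2)$.*

### 4.2. Replacing the accuracy: the ROC analysis

**Theorem 3.** *For all fixed $\gamma_{TPR},\gamma_{FPR}\in(0,1)$, the ROC problem is NP-hard on unary samples.*

### 4.3. Replacing the accuracy by a single criterion

**Theorem 4.** *For every fixed $\gamma\in(0,1)$, the product problem is NP-hard on unary samples.*

The range obtained in [11] is $0<\gamma<175/41616$. Properties (a) and (b) hold for Theorems 3 and 4 as well.

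### 4.4. Beyond ILP

On unary samples, a hypothesis is a monotone DNF formula. Theorems 1(i), 3 and 4 therefore also hold for monotone DNF of unrestricted size.

## 5. Conclusion

The hardness of the rate criteria has a single source: it is hard to attain one prescribed point on a line that bounds the achievable errors. Each criterion only has to isolate that point. In the exceptional cases the constraint adds nothing to error minimization, and the complexity is that of accuracy alone.

## Appendix A. The global reduction

Let $(G,k)$ be an instance of Clique, with $G=(V,E)$ and $n=|V|$. We may assume that $2\le k<n$ and $\binom k2\le|E|$. By adding isolated vertices, we may also assume that $n$ exceeds any given constant.

A *target* is a quadruple $(TP^*,FP^*,FN^*,TN^*)$ of positive rationals with sum 1. For a hypothesis, put
$$\Delta_N=FN-FN^*,\qquad \Delta_P=FP-FP^*.$$

**Lemma 5.** *Given $(G,k)$, a target and a rational $\mu>0$, one can build in polynomial time a unary sample with $P=TP^*+FN^*$ such that:*

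*(a) every nontrivial hypothesis satisfies $\Delta_N+\mu\Delta_P\ge0$;*

*(b) some hypothesis has $\Delta_N=\Delta_P=0$ if and only if $G$ has a $k$-clique, and in that case a single clause suffices.*

**Proof.** An *item* is a vertex, viewed as a singleton, or an edge. Give an item $A$ the size $\sigma(A)=1$ if it is a vertex and $\sigma(A)=n+1$ if it is an edge. Let $W$ be the total size of the items, and put
$$t=k+(n+1)\binom k2,\qquad \varepsilon=\frac{\min(TP^*,FP^*,FN^*,TN^*)}{(1+\mu)n^4}.$$
Then $t\le W<n^3$. The body predicates are the vertices and one further symbol $s$. The sample is as follows, with one middle row for each item $A$.

| Positive example | Weight | Negative twin | Weight |
|---|---|---|---|
| $V$ | $TP^*-\mu\varepsilon t$ | $V\cup\{s\}$ | $FP^*-\varepsilon t$ |
| $V\setminus A$ | $\mu\varepsilon\sigma(A)$ | $(V\setminus A)\cup\{s\}$ | $\varepsilon\sigma(A)$ |
| $\emptyset$ | $FN^*-\mu\varepsilon(W-t)$ | $\{s\}$ | $TN^*-\varepsilon(W-t)$ |

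All weights are positive. The two weight columns sum to $TP^*+FN^*$ and $FP^*+TN^*$.

A nontrivial hypothesis covers the largest example $V\cup\{s\}$ and misses the smallest example $\emptyset$. Say that it *selects* $A$ if it covers $V\setminus A$, and let $x$ be the total size of the selected items. It misses the positive example of every unselected item and covers the twin of every selected one. Hence
$$\Delta_N\ge-\mu\varepsilon(x-t),\qquad \Delta_P\ge\varepsilon(x-t).\tag{1}$$
This proves (a).

Suppose that $\Delta_N=\Delta_P=0$. The hypothesis is nontrivial, since $FN^*$ and $FP^*$ are positive, so (1) gives $x=t$. If $v$ vertices and $e$ edges are selected, then
$$v+(n+1)e=k+(n+1)\binom k2.$$
Since $0\le v,k\le n$, we get $v=k$ and $e=\binom k2$. Both ends of a selected edge are selected, because $V\setminus\{i,j\}\subseteq V\setminus\{i\}$. The selected vertices therefore form a $k$-clique.

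Conversely, let $K$ be a $k$-clique. The clause with body $V\setminus K$ covers both examples of the first row and neither example of the last row. It covers both examples of item $A$ if $A\subseteq K$, and neither otherwise. So $x=t$, and both inequalities in (1) are equalities. ∎

## Appendix B. Proofs of the results

### B.1. Theorem 1(i), constraints 1–5

Put $\delta=1/n$ and fix a rational $\gamma_0\in(0,1/2)$. Clearing denominators, constraint $a$ implies
$$FN+\rho\,FP\le b,\tag{2}$$
with $\rho$ and $b$ as in the table below. Conversely, (2) implies the constraint, provided that $FN\ge FP$ when $a=1$ and that some example is covered when $a=4$. The table also gives a target at which (2) is an equality; $TN^*$ is the remaining weight.

| $a$ | $\rho$ | $b$ | $TP^*$ | $FP^*$ | $FN^*$ |
|---|---|---|---|---|---|
| 1 | $-\frac{1+\zeta}{1-\zeta}$ | $\frac{\zeta\nu}{1-\zeta}$ | $2\delta$ | $\delta$ | $b-\rho\delta$ |
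| 2 | $0$ | $\zeta$ | $2\delta$ | $\delta$ | $b-\rho\delta$ |
| 3 | $-1/\zeta$ | $0$ | $2\delta$ | $\delta$ | $b-\rho\delta$ |
| 4 | $\frac{1-\zeta}{\zeta}$ | $P$ | $(1-\zeta)\delta$ | $\zeta\delta$ | $\gamma_0-\zeta\delta$ |
| 5 | $0$ | $\zeta P$ | $(1-\zeta)(\gamma_0+\delta)$ | $TP^*-\delta$ | $\zeta(\gamma_0+\delta)$ |

Our assumptions on the parameters say exactly that $b<1/2$ in rows 1 and 2, and that $\rho\ne1$ in row 4.

Set $\gamma=FN^*+FP^*$. As $n$ grows, both $\gamma$ and $P$ tend to $b$ in rows 1–3, and to $\gamma_0$ in rows 4 and 5. So for large $n$ we have $\gamma,P<1/2$, and all four entries of the target are positive.

Choose a rational $\mu>0$ strictly between $1$ and $\rho$, and apply Lemma 5. The weights have a common denominator $O(n^5)$.

If $G$ has a $k$-clique, a single clause attains the target. It has error $\gamma$ and satisfies the constraint.

Conversely, let a hypothesis satisfy the constraint and have error at most $\gamma$. It is nontrivial. Indeed, covering everything has error $1-P>\gamma$. Covering nothing violates the constraint if $a=4$, and has error $P=\gamma+\delta$ otherwise. The error bound, inequality (2) and Lemma 5(a) now give
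$$\Delta_N+\Delta_P\le0,\qquad \Delta_N+\rho\Delta_P\le0,\qquad \Delta_N+\mu\Delta_P\ge0.\tag{3}$$
Subtracting the third inequality from the other two gives $(1-\mu)\Delta_P\le0$ and $(\rho-\mu)\Delta_P\le0$. The two coefficients have opposite signs, so $\Delta_P=0$, and then $\Delta_N=0$. By Lemma 5(b), $G$ has a $k$-clique. ∎

### B.2. Theorem 1(i), constraints 6 and 7

Let $(G,k)$ be an instance of Vertex Cover with loops allowed, $k\le n$, $n\ge3$ and $E\neq\emptyset$. The available predicates are the $n$ vertices and the head $q$. (If the head is not counted, delete each “$+1$” below.)

We first arrange that $\lfloor\zeta(n+1)\rfloor=k+1$. Add new vertices carrying only a loop, raising $k$ by one each time, until $k+1\ge\zeta(n+1)$. Then add isolated vertices until the equality holds. Each of these raises the floor by at most one, so the value $k+1$ is not skipped. The answer is unchanged, and only linearly many vertices are added.

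Fix a rational $\gamma\in(0,1/2)$. The positive examples are $\emptyset$, of weight $\gamma$, and $V$, of weight $(1/2-\gamma)/n$. The negative examples are the sets $V\setminus e$ for $e\in E$. They share equally the remaining weight, which exceeds $1/2$.

A hypothesis of error at most $\gamma$ misses $\emptyset$, since otherwise it would cover all negative examples. It must therefore classify every other example correctly. So one of its clauses has a set $B\subseteq V$ of body predicates contained in no $V\setminus e$. This means that $B$ is a vertex cover, and either constraint gives $|B|\le k$.

Conversely, if $B$ is a vertex cover with $|B|\le k$, the clause with body $B$ has error $\gamma$ and satisfies both constraints. ∎

### B.3. Proposition 2

Parts (a) and (d) are explicit in B.1 and B.2. In B.2, every hypothesis has error at least $\gamma$, and the clause with body $V$ attains this value. The empty hypothesis satisfies the constraints and has error $\gamma+O(1/n)$. This gives (b) and (c) there.

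For a sample from Lemma 5, inequality (1) shows that a nontrivial hypothesis has error at least
$$FN^*+FP^*+(1-\mu)\varepsilon(x-t),\qquad 0\le x\le W.$$
Let $h_0$ be the clause with body $V$, and let $h_W$ consist of the clauses with bodies $\{v\}$, $v\in V$. They have $x=0$ and $x=W$ respectively, with equality in (1). So an optimum is found among $h_0$, $h_W$, the empty hypothesis and the clause with empty body. This is (b).

In B.1, all hypotheses have error at least $\gamma-O(1/n)$, while $h_0$ and $h_W$ have error $\gamma+O(1/n)$. For these two, $\Delta_N+\rho\Delta_P=(\rho-\mu)\varepsilon(x-t)$. Since $0\le t\le W$, one of them satisfies (2). Both cover an example, and when $a=1$ both have $FN\ge FP$ for large $n$. So one of them satisfies the constraint, which gives (c). ∎

### B.4. Theorem 1(ii) and (iii)

**(ii)** This is the known hardness of fitting unions of conjunctive queries [1,2]; we include the argument. Given a graph $G$, take the positive example $q(c)\leftarrow\bigwedge r(c_u,c_v)$, where $(u,v)$ ranges over the ordered adjacent pairs of $G$. Build one negative example in the same way from a triangle, using fresh constants. Give each weight $1/2$, and set $\gamma=0$.

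If $G$ is 3-colourable, composing a substitution with the colouring shows that any constant-free clause covering the positive example covers the negative one. No hypothesis then has error zero. Otherwise, the clause $q(X)\leftarrow\bigwedge r(X_u,X_v)$ has error zero, and so satisfies constraints 1–5.

**(iii)** Order the examples by inclusion: of clauses if constants are allowed, and of sets of body predicates in the unary constant-free case. Every covered set is upward closed. Conversely, an upward-closed set is exactly the set covered by its own members, with the constant replaced by a variable in the constant-free case.

Count the weights of negative examples with a minus sign. The error of a covered set is then $P$ minus its signed weight, so Picard's theorem finds the least error. (This is the usual method for monotone classification; see [3,14].) Adding 2 to the signed weight of each example in turn also finds the least error over nonempty covered sets.

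Let $a=1$ and $\nu\ge(1-\zeta)/(2\zeta)$. The least error $\eta$ satisfies
$$\eta\le\min(P,1-P)\le\tfrac12\le\frac{\zeta\nu}{1-\zeta}.$$
An optimal hypothesis thus has $|FP-FN|\le\eta\le\zeta(\eta+\nu)$ and satisfies the constraint. It suffices to test whether $\eta\le\gamma$.

Let $a=4$ and $\zeta=1/2$. The constraint says that some example is covered and that $FP\le TP$, or equivalently $FN+FP\le P$. It suffices to test whether some nonempty covered set has error at most $\min(\gamma,P)$. ∎

*Remark.* One might instead declare that covering nothing satisfies constraint 4. Then all $\zeta\ge1/2$ become exceptional for $a=4$, because an optimal hypothesis has $FP\le TP$. The proof of (ii) applies to all these values. The proof of (i) still works for $\zeta<1/2$, where covering nothing has error $P>\gamma$.

### B.5. Theorems 3 and 4

For rationals $\alpha,\beta\in(0,1)$, apply Lemma 5 with $\mu=\alpha/\beta$ and the target
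$$(TP^*,FP^*,FN^*,TN^*)=\tfrac12(\alpha,\,1-\beta,\,1-\alpha,\,\beta).$$
Then $TPR=\alpha-2\Delta_N$ and $TNR=\beta-2\Delta_P$. If $G$ has a $k$-clique, a single clause has $(TPR,TNR)=(\alpha,\beta)$.

Conversely, suppose that $TPR\cdot TNR\ge\alpha\beta$. The hypothesis is nontrivial, so Lemma 5(a) gives
$$\frac{TPR}{\alpha}+\frac{TNR}{\beta}\le2.$$
Two nonnegative numbers with sum at most 2 and product at least 1 both equal 1. So the target is attained, and $G$ has a $k$-clique.

For Theorem 3, take $\alpha=\gamma_{TPR}$ and $\beta=1-\gamma_{FPR}$. For Theorem 4, take $\alpha=(1+\gamma)/2$ and $\beta=\gamma/\alpha$. ∎

### B.6. Irrational values of ζ

The proofs of Theorem 1(ii) and (iii) are unchanged. For (i), we show that the reductions need only $O(\log n)$ bits of advice depending on $n$. A polynomial algorithm would then give NP ⊆ P/log, which implies P = NP [8].

In B.2 we need only the values $\lfloor\zeta j\rfloor$ for $j\le Cn$, where $C$ is a constant. They are determined by the largest fraction below $\zeta$ with denominator at most $Cn$.

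In B.1 the constraint is a half-space near the target. Move the target by $O(n^{-6})$ to a point of this half-space with denominator $n^6$, and let $\gamma$ be its error. The middle inequality of (3) acquires a right-hand side $O(n^{-6})$, so the same subtraction gives $|\Delta_N|,|\Delta_P|=O(n^{-6})$. Since $\varepsilon=\Omega(n^{-5})$, inequality (1) still forces the integer $x$ to equal $t$ for large $n$. ∎

The problems in 3.3 and the complexity classes above are used in their standard senses [4,9].
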